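# Task Embedded Coordinate Update without Coercivity: An Exact Criterion and Convergence for Factorization Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The task embedded coordinate update (TECU) of Wang, Liu, Ma and Song is an inexact alternating scheme for non-convex problems. Its convergence theorem requires a coercive objective, and related theorems assume bounded iterates instead. We remove this requirement in two ways. For semialgebraic objectives whose coupling has a Lipschitz gradient, we give a necessary and sufficient condition for all admissible runs to converge. For couplings whose gradient is only locally Lipschitz, we show that coercivity up to symmetries of linear growth suffices, and that no higher power of growth does. Consequently TECU, proximal alternating minimization and PALM converge from every starting point on low-rank, nonnegative and sparse nonnegative matrix factorization. No boundedness assumption or added regularizer is needed.

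## Introduction

Many models in learning and image processing take the form

$$\min_{z=(x,y)}\ \Psi(z):=f(x)+g(y)+H(x,y),\tag{1}$$

and are solved by updating $x$ and $y$ in turn. TECU (Wang et al. 2019) lets an embedded solver or network perform a block update, provided its error is small relative to the preceding step. The main theorem of that paper states that the iterates converge to a critical point when $\Psi$ is a *coercive* Kurdyka–Łojasiewicz (KŁ) function.

Coercivity excludes the most familiar instances of (1). The loss $\|Y-UV^\top\|^2$ is unchanged by $(U,V)\mapsto(\lambda U,V/\lambda)$, and so are nonnegativity constraints and $\ell_0$ terms. On the resulting unbounded sublevel sets, neither the KŁ inequality nor the Lipschitz constant of $\nabla H$ need be uniform. The usual estimate of $\sum_t\|z^t-z^{t-1}\|$ therefore cannot start until the iterates are known to be bounded.

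We estimate instead the relative length $\sum_t\|z^t-z^{t-1}\|/(1+\|z^t\|)$. It can be controlled without an a priori bound, and its finiteness forces boundedness. Our contributions are the following.

1. For semialgebraic $\Psi$ with Lipschitz $\nabla H$, we find the exact replacement for coercivity. All admissible runs converge if and only if, far out in each sublevel set, the normalized descent directions have asymptotically no outward component (Theorem 3).
2. With $\nabla H$ only locally Lipschitz, we prove convergence when $\Psi$ is coercive up to symmetries of linear growth (Theorem 5). The coercive case corresponds to the identity symmetry. The growth exponent is optimal (Proposition 6).
3. We verify these conditions for factorization models. In particular, the boundedness assumption in the analysis of PALM for sparse nonnegative matrix factorization is superfluous (Corollary 7).

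### Related Work

Attouch et al. (2010) proved that proximal alternating minimization either converges or tends to infinity. Later theorems exclude the second alternative by assuming bounded iterates or a cluster point (Attouch, Bolte, and Svaiter 2013; Bolte, Sabach, and Teboulle 2014; Xu and Yin 2017; Ochs 2019; Hien, Phan, and Gillis 2023). Recent extensions to other errors and update orders use compact constraints (Hu and Liu 2022), keep the two alternatives (Qiu et al. 2024), or assume a compact sublevel set (Yang 2026).

The closest results that prove boundedness for factorization models use the balancedness conserved by gradient flow (Du, Hu, and Lee 2018). They treat gradient and proximal-gradient type methods with sufficiently small steps, depending on the initialization (Josz 2023; Josz, Lai, and Li 2024). Alternating steps of fixed size and relative errors both destroy that conservation law, and we do not use it.

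Weighting the gradient by $\|z\|$ is classical in the study of critical values at infinity (Kurdyka, Orro, and Simon 2000). For smooth semialgebraic functions, D'Acunto and Grandjean (2005) studied the weighted Łojasiewicz inequality of Theorem 3(b) and used it to control the gradient flow at infinity. We take this inequality, and the splitting into radial and spherical parts, from that line of work. To our knowledge, the equivalence with convergence of inexact alternating runs and the symmetry theorem are new.

### Preliminaries

Throughout, $f$ and $g$ are proper and lower semicontinuous, $H$ is $C^1$ with gradient Lipschitz on bounded sets, and $\inf\Psi>-\infty$. We write $\partial$ for the limiting subdifferential, so that $\partial\Psi(z)=\nabla H(z)+\partial f(x)\times\partial g(y)$. Variables carry the Euclidean or Frobenius norm, and linear maps acting on them carry the operator norm.

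We call $\Psi$ *uniformly KŁ* if, at each level, one desingularizing function works on any given bounded set. Every semialgebraic $\Psi$ has this property. Precise definitions and all proofs are in the supplementary material.

## Task Embedded Coordinate Update

### Block Updates

Write $d^t=(d_x^t,d_y^t)=z^t-z^{t-1}$. Each TECU iteration produces $\xi_x^t\in\partial f(x^t)$, $\xi_y^t\in\partial g(y^t)$ and an error $e^t=(e_x^t,e_y^t)$ with

$$e_x^t=\xi_x^t+\nabla_xH(w_x^t)+\eta_1^td_x^t,\qquad e_y^t=\xi_y^t+\nabla_yH(w_y^t)+\eta_2^td_y^t.\tag{2}$$

For proximal and embedded updates, $w_x^t=(x^t,y^{t-1})$ and $w_y^t=z^t$. For prox-linear updates, $w_x^t=z^{t-1}$ and $w_y^t=(x^t,y^{t-1})$. Only embedded updates have a nonzero error. They use a constant weight and end with a proximal step that gives $x^t\in\operatorname{prox}_f(x^t+\xi_x^t)$, that is,

$$f(u)\ge f(x^t)+\langle\xi_x^t,u-x^t\rangle-\tfrac12\|u-x^t\|^2\quad\text{for all }u.\tag{3}$$

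Fix $\mu\ge1$. The weights of the first block are called

- *bounded* if $\mu^{-1}\le\eta_1^t\le\mu$ for all $t$;
- *quadratic* if $\mu^{-1}\le\eta_1^t/(1+\|y^{t-1}\|)^2\le\mu$ for all $t$.

For the second block, $x^t$ replaces $y^{t-1}$. Quadratic weights arise in prox-linear updates for bilinear models, whose partial Lipschitz constants grow with the other block.

### Error Control and Estimation

Let $F=f+H(\cdot,y^{t-1})$. The analysis uses the inequality

$$F(x^t)+\kappa_1\eta_1^t\|d_x^t\|^2\le F(x^{t-1})+\langle e_x^t,d_x^t\rangle\tag{4}$$

with a constant $\kappa_1\in(0,1]$, and its analogue for $y$ with $\kappa_2$. It holds in the following cases.

| Update | Condition | $\kappa_1$ |
|---|---|---|
| Proximal | none | $1/2$ |
| Prox-linear | $\eta_1^t\ge\gamma\operatorname{Lip}\nabla_xH(\cdot,y^{t-1})$ with $\gamma>1$ | $(1-1/\gamma)/2$ |
| Embedded | $x^t$ minimizes the proximal sub-problem tilted by $-\langle e_x^t,\cdot\rangle$ | $1/2$ |
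| Embedded | $F$ is convex | $1$ |
| Embedded | $H(\cdot,y^{t-1})+\frac L2\lVert\cdot\rVert^2$ is convex and $2\eta_1>1+L$ | $1-\frac{1+L}{2\eta_1}$ |

Wang et al. treat every embedded update as belonging to the third row. For non-convex blocks this is an additional assumption, and some assumption of this kind is needed. Indeed, let $f$ be the indicator of $\{0,1\}$, $H=0$ and $\eta_1=1/4$. The sequence $0,1,0,1,\dots$ then satisfies (2) and (3) with zero error. We therefore keep the descent inequality explicit. Put

$$\delta_t^2=\kappa_1\eta_1^t\|d_x^t\|^2+\kappa_2\eta_2^t\|d_y^t\|^2,\qquad \epsilon_t^2=\frac{\|e_x^t\|^2}{\kappa_1\eta_1^t}+\frac{\|e_y^t\|^2}{\kappa_2\eta_2^t}.$$

**Criterion 1.** *There is $\beta\in[0,1)$ such that $\epsilon_t\le\beta\delta_{t-1}$ for all $t\ge2$.*

The rule of Wang et al. is $\|e_x^t\|\le C_x\|d_x^{t-1}\|$ with $2C_x<\eta_1$, together with its analogue for $y$. It implies Criterion 1 whenever the embedded blocks have $\kappa_i\ge1/2$.

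**Definition 1.** *A* run *is a sequence in $\operatorname{dom}\Psi$ that satisfies (2) and Criterion 1, has bounded or quadratic weights in each block, and obeys*

$$\Psi(z^t)+\delta_t^2\le\Psi(z^{t-1})+\langle e^t,d^t\rangle\quad(t\ge2),\tag{5}$$

$$z^{t_j}\to\bar z\ \Longrightarrow\ \Psi(z^{t_j})\to\Psi(\bar z)\quad\text{for every subsequence}.\tag{6}$$

With such weights and under Criterion 1, every combination of updates from the table generates a run. This includes proximal alternating minimization and PALM.

## Theoretical Analyses

We begin with the part of the theory that needs no new hypothesis. It is essentially the theorem of Wang et al., except that the proof uses the KŁ property of $\Psi$ alone, and not that of an auxiliary function.

**Proposition 2.** *Along every run, $E_t:=\Psi(z^t)+\frac\beta2\delta_t^2$ satisfies*

$$E_t+(1-\beta)\delta_t^2\le E_{t-1}\qquad(t\ge2).\tag{7}$$

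*If $\Psi$ is a KŁ function, every bounded run has finite length and converges to a critical point.*

It remains to decide when runs are bounded. Say that $\nabla H$ is *Lipschitz near sublevel sets* if for each $\ell$ there is $L$ such that

$$\|\nabla H(z)-\nabla H(z')\|\le L\|z-z'\|\quad\text{whenever }\Psi(z)\le\ell\text{ and }\|z-z'\|\le1.$$

This holds if $\nabla H$ is globally Lipschitz, and also if $\Psi$ is coercive.

**Theorem 3.** *Let $\Psi$ be semialgebraic, and let $\nabla H$ be Lipschitz near sublevel sets. The following are equivalent.*

*(a) For all $\ell\in\mathbb R$ and $c>0$ there is $r_0$ such that*

$$\langle\zeta,z\rangle\ge-c\,\|\zeta\|\,\|z\|\quad\text{whenever }\Psi(z)\le\ell,\ \|z\|\ge r_0,\ \zeta\in\partial\Psi(z).$$

*(b) For each $v\in\mathbb R$ there are $c,\varepsilon>0$ and $\theta\in(0,1)$ such that*

$$(1+\|z\|)\operatorname{dist}(0,\partial\Psi(z))\ge c\,(\Psi(z)-v)^\theta\quad\text{whenever }v<\Psi(z)<v+\varepsilon.$$

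*(c) Every run with bounded weights has finite length and converges to a critical point.*

*(d) No run with bounded weights satisfies $\|z^t\|\to\infty$.*

Condition (a) is vacuous for coercive objectives. It constrains only the subgradients, so the errors may push outward at every iteration by a fixed fraction of the step.

Statements (c) and (d) range over all parameters allowed in Definition 1. When (a) fails, the escaping run we construct may need $\beta$ and $\kappa_i$ close to $1$. We do not claim that an error-free method escapes.

For bilinear models, $\nabla H$ is not Lipschitz near sublevel sets. There we use symmetry to control the gradient inequality and the coupling together.

**Definition 4.** *$\Psi$ is* coercive up to symmetry *if for each $\ell$ there is $M$ with the following property. Every $z=(x,y)$ with $\Psi(z)\le\ell$ can be written as $(A\tilde x,B\tilde y)$, where $\|(\tilde x,\tilde y)\|\le M$ and $A,B$ are invertible linear maps, depending on $z$, such that:*

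*(S1) $H(A\,\cdot,B\,\cdot)=H$ everywhere, $f\circ A=f$ near $\tilde x$, and $g\circ B=g$ near $\tilde y$;*

*(S2) $\|A\|,\|A^{-1}\|,\|B\|,\|B^{-1}\|\le M(1+\|z\|)$.*

*We will also consider the additional requirement*

*(S3) $\|A\|\le M(1+\|x\|)$ and $\|B\|\le M(1+\|y\|)$.*

A coercive function satisfies (S1)–(S3) with identity maps.

**Theorem 5.** *Let $\Psi$ be a KŁ function that is coercive up to symmetry. If $\Psi$ is not coercive, assume that it is uniformly KŁ.*

*(i) Every run with bounded weights has finite length and converges to a critical point.*

*(ii) Under (S3), the same holds for every run.*

*(iii) Let $\Psi$ be semialgebraic. Suppose that both blocks have bounded weights, or that (S3) holds and both have quadratic weights. Then every such run with $E_1\le\ell$ satisfies*

$$\sum_{t\ge2}\|z^t-z^{t-1}\|\le K(1+\|z^1\|),$$

*where $K$ depends only on the problem and on $\ell,\beta,\kappa_1,\kappa_2,\mu$.*

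Symmetry without the growth condition is not enough, even in the absence of errors.

**Proposition 6.** *For every $p>1$, Theorem 5(i) becomes false if the bound in (S2) is replaced by $M(1+\|z\|)^p$. The counterexample is semialgebraic, has $H=0$, and uses exact proximal updates.*

## TECU for Realistic Tasks

### Matrix Factorization

Consider

$$\Psi(U,V)=f(U)+g(V)+h(UV^\top),\qquad U\in\mathbb R^{m\times k},\ V\in\mathbb R^{n\times k},\tag{8}$$

where $\nabla h$ is Lipschitz on bounded sets.

**Corollary 7.** *Let (8) be semialgebraic, and let $UV^\top$ be bounded on each sublevel set. Assume one of the following:*

*(a) $f=g=0$;*

*(b) $f$ and $g$ are invariant under positive rescaling of columns, and either $k=1$ or both are finite only on nonnegative matrices.*

*Then (S1)–(S3) hold. Hence every run has finite length and converges to a critical point.*

Case (a) includes low-rank approximation with positive entrywise weights, and matrix sensing when no nonzero matrix of rank at most $k$ lies in the kernel of the measurements. Case (b) with $k=1$ includes blind deconvolution with $\ell_0$ penalties, since the full linear convolution of nonzero vectors is nonzero.

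Case (b) also includes sparse nonnegative matrix factorization,

$$\min\Big\{\tfrac12\|Y-UV^\top\|^2:\ U,V\ge0,\ \|U\|_0\le s_1,\ \|V\|_0\le s_2\Big\}.$$

Bolte, Sabach, and Teboulle (2014) prove convergence of PALM on this problem when the weights stay away from zero and the iterates are bounded. For any $\gamma>1$ and $\nu>0$, the weights

$$\eta_1^t=\gamma\max\{\nu,\|(V^{t-1})^\top V^{t-1}\|\},\qquad\eta_2^t=\gamma\max\{\nu,\|(U^t)^\top U^t\|\}$$

are quadratic. So PALM converges from every feasible starting point, and boundedness need not be assumed.

### Deep Linear Networks

Since $f$ is not required to have a Lipschitz gradient, Theorem 3 also covers products of many factors that are updated jointly by an embedded solver.

**Corollary 8.** *Let $x=(W_1,\dots,W_n)$ and $f(x)=h(W_n\cdots W_1)$, where $h$ is $C^1$, semialgebraic and coercive. Take $H=0$ and the dummy block $g(y)=y^2$. Then every run with bounded weights has finite length and converges to a critical point.*

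## Conclusion

Coercivity in the convergence theorem for TECU can be replaced by an asymptotic condition on subgradients, which is exact for semialgebraic problems with a Lipschitz coupling gradient. Without that Lipschitz bound, it can be replaced by coercivity up to symmetries of linear growth, and this growth exponent is optimal. We have no exact criterion for general locally Lipschitz coupling gradients. In particular, our results do not decide boundedness for matrix completion or for $\ell_0$ dictionary learning with signed coefficients.

---

# Supplementary Material

This supplement has four parts:

1. The KŁ property and the quoted facts on semialgebraic functions.
2. Basic estimates for runs, and the proof of Proposition 2.
3. The proofs of Theorem 3, Theorem 5 and Proposition 6.
4. The proofs of Corollaries 7 and 8.

## Kurdyka–Łojasiewicz Property and Semialgebraic Functions

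A *desingularizing function* is a continuous concave $\varphi:[0,\varepsilon)\to\mathbb R_+$ with $\varphi(0)=0$ that is $C^1$ on $(0,\varepsilon)$ with $\varphi'>0$. Consider the inequality

$$\varphi'(\Psi(z)-v)\operatorname{dist}(0,\partial\Psi(z))\ge1\quad\text{whenever }v<\Psi(z)<v+\varepsilon.\tag{9}$$

The function $\Psi$ is *KŁ* if every $\bar z\in\operatorname{dom}\partial\Psi$ has a neighborhood on which (9) holds with $v=\Psi(\bar z)$, for some $\varepsilon$ and $\varphi$. It is *uniformly KŁ* if, for all $v$ and $M$, there are $\varepsilon$ and $\varphi$ such that (9) holds on $\{\|z\|\le M\}$. We use four known facts.

**(F1)** Suppose a KŁ function equals $v$ on a compact set of critical points. Then (9) holds on a neighborhood of that set with a single $\varphi$ (Bolte, Sabach, and Teboulle 2014, Lemma 6).

**(F2)** A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of one variable has convergent Puiseux expansions at $0^+$ and at $+\infty$, which may be differentiated termwise (Bochnak, Coste, and Roy 1998; van den Dries 1998). In particular, if it is bounded near $0^+$, its derivative is $O(s^{\alpha-1})$ for some $\alpha>0$. If it tends to zero there, it is $O(s^\alpha)$ for some $\alpha>0$.

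**(F3)** If $\Psi$ is semialgebraic, so is the graph of $\partial\Psi$. For semialgebraic arcs $z(s)$ and $\zeta(s)\in\partial\Psi(z(s))$, we have $\frac{d}{ds}\Psi(z(s))=\langle\zeta(s),z'(s)\rangle$ for all but finitely many $s$. This is the projection formula of Bolte et al. (2007), applied along the arc.

**(F4)** If $\Psi$ is semialgebraic, then for all $v$ and $M$ there are $c,\varepsilon>0$ and $\theta\in(0,1)$ such that $\operatorname{dist}(0,\partial\Psi(z))\ge c|\Psi(z)-v|^\theta$ whenever $\|z\|\le M$ and $|\Psi(z)-v|<\varepsilon$ (Bolte et al. 2007).

## Basic Estimates

Fix a run and a number $\ell\ge E_1$. The letter $K$ denotes a positive constant that may change between lines and depends only on the problem and on $\ell,\beta,\kappa_1,\kappa_2,\mu$. Put

$$X_t=1+\|x^t\|,\qquad Y_t=1+\|y^t\|,\qquad R_t=1+\|z^t\|.$$

(*Descent*) By the Cauchy–Schwarz inequality and Criterion 1,

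$$\langle e^t,d^t\rangle\le\epsilon_t\delta_t\le\tfrac\beta2(\delta_{t-1}^2+\delta_t^2).$$

Inserting this in (5) gives (7). Hence $E_t$ decreases to a finite limit $v$, and $\Psi(z^t)\le\ell$ for $t\ge1$. Moreover $\delta_t\to0$, $\epsilon_t\to0$ and $\Psi(z^t)\to v$. All weights are at least $\mu^{-1}$, so $d^t\to0$ and $\|d^t\|\le K$ for $t\ge2$.

(*Residuals*) For $t\ge3$ let $D_t=E_{t-2}-E_t$. By (7), $\delta_t^2+\delta_{t-1}^2\le KD_t$, and so also $\epsilon_t^2\le KD_t$. Together with (2), this gives

$$0\le E_{t-2}-\Psi(z^t)\le KD_t,\tag{10}$$

$$\sqrt{\eta_1^t}\,\|d_x^t\|\le K\sqrt{D_t},\qquad\|\xi_x^t+\nabla_xH(w_x^t)\|\le K\sqrt{\eta_1^tD_t}.\tag{11}$$

The analogue of (11) holds for $y$. In particular, $\|d^t\|\le K\sqrt{D_t}$. Note also that $w_x^t$ and $w_y^t$ lie within distance $\|d^t\|$ of $z^t$.

(*Growth*) Since the steps are bounded, consecutive values of $X_t$ differ by a factor of at most $K$, and likewise for $Y_t$ and $R_t$. From $X_t\le X_{t-1}(1+\|d_x^t\|/X_{t-1})$ we obtain

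$$\sup_{t\ge1}X_t\le KX_1\exp\Big(K\sum_{t\ge3}\frac{\|d_x^t\|}{X_t}\Big).\tag{12}$$

The same holds for $(Y_t,d_y^t)$ and for $(R_t,d^t)$.

(*The updates in the table generate runs*) In the first and third rows, (4) follows by comparing the minimizer $x^t$ with $x^{t-1}$. In the second row, combine this comparison with the descent lemma. In the fourth, use the subgradient inequality for $e_x^t-\eta_1d_x^t\in\partial F(x^t)$. In the fifth, add (3) at $u=x^{t-1}$ to

$$H(z^{t-1})\ge H(w_x^t)-\langle\nabla_xH(w_x^t),d_x^t\rangle-\tfrac L2\|d_x^t\|^2.$$

Adding (4) for the two blocks gives (5).

The estimates above did not use (6), so we may use them to verify it. Let $z^{t_j}\to(\bar x,\bar y)$. Along this subsequence the weights are bounded and $d^{t_j},e^{t_j}\to0$, so $\xi_x^{t_j}$ is bounded. For an embedded update, take $u=\bar x$ in (3). For the other updates, compare the minimizer $x^{t_j}$ with $\bar x$. In each case $\limsup_jf(x^{t_j})\le f(\bar x)$. The same holds for $g$, and lower semicontinuity gives (6).

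The next lemma is a KŁ summation with arbitrary weights $\Lambda_t$. The device of combining $\varphi(r/2)$ with $\sqrt r$ also appears in Yang (2026).

**Lemma 9.** *Let $\Lambda_t\ge1$, and let $\varphi$ be a desingularizing function such that*

$$\varphi'(\Psi(z^t)-v)\,\Lambda_t\sqrt{D_t}\ge1$$

*for all large $t$ with $\Psi(z^t)>v$. Then $\sum_t\sqrt{D_t}/\Lambda_t<\infty$.*

**Proof.** Put $r_t=E_t-v\ge0$. Consider a large $t$ with $D_t=r_{t-2}-r_t>0$. If $\Psi(z^t)-v\ge r_{t-2}/2$, the hypothesis and concavity give

$$\frac{\sqrt{D_t}}{\Lambda_t}\le\varphi'(r_{t-2}/2)\,D_t\le2\big[\varphi(r_{t-2}/2)-\varphi(r_t/2)\big].$$

Otherwise (10) gives $r_{t-2}\le KD_t$, and therefore

$$\frac{\sqrt{D_t}}{\Lambda_t}\le\frac{KD_t}{\sqrt{r_{t-2}}}\le2K\big(\sqrt{r_{t-2}}-\sqrt{r_t}\big).$$

Both right-hand sides are nonnegative for every large $t$, and they telescope over even and over odd $t$. $\blacksquare$

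### Proof for Proposition 2

Inequality (7) is proved above. Suppose the run is bounded. Then its weights are bounded, and $\nabla H$ is Lipschitz on a ball containing all $z^t$, $w_x^t$ and $w_y^t$. By (11), there is $b$ such that $\operatorname{dist}(0,\partial\Psi(z^t))\le b\sqrt{D_t}\to0$.

By (6) and the closedness of the limiting subdifferential, every cluster point is critical and has value $v$. Apply (F1) to the compact cluster set, and then Lemma 9 with $\Lambda_t=1$ and $b\varphi$ in place of $\varphi$. This gives $\sum_t\sqrt{D_t}<\infty$, and hence $\sum_t\|d^t\|<\infty$. $\blacksquare$

## Detailed Proofs of Convergence

### Proof for Theorem 3

(*(a) implies (b)*) Fix $v$. For $s>0$ let

$$m(s)=\inf\{(1+\|z\|)\|\zeta\|:\ \Psi(z)=v+s,\ \zeta\in\partial\Psi(z)\}.$$

By semialgebraicity, the set in this formula is either empty for all small $s$ or nonempty for all small $s$. In the first case (b) is trivial. In the second, (F2) gives semialgebraic arcs $z(s)$ and $\zeta(s)\in\partial\Psi(z(s))$ with

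$$\Psi(z(s))=v+s,\qquad(1+\|z(s)\|)\|\zeta(s)\|\le m(s)+s.$$

By (F3), $\langle\zeta,z'\rangle=1$ for small $s$. In particular, $\zeta\ne0$. We claim that there are $C>0$ and $\alpha\in(0,1)$ such that

$$1\le C(1+\|z(s)\|)\|\zeta(s)\|\,s^{\alpha-1}\quad\text{for small }s.\tag{13}$$

If $z(s)$ is bounded, this follows from $\|z'\|=O(s^{\alpha-1})$.

Otherwise write $z=r\omega$ with $r=\|z\|$. Then $r(s)\to\infty$ as $s\downarrow0$, and (F2) gives $r'<0$, $|r'|=O(r/s)$ and $\|\omega'\|=O(s^{\alpha-1})$. By (a), the semialgebraic function

$$\sigma(s)=\max\{0,\,-\langle\zeta,\omega\rangle/\|\zeta\|\}$$

tends to zero. After decreasing $\alpha$, it is $O(s^\alpha)$. Therefore

$$1=r'\langle\zeta,\omega\rangle+r\langle\zeta,\omega'\rangle\le\|\zeta\|\big(|r'|\sigma+r\|\omega'\|\big)\le Cr\|\zeta\|s^{\alpha-1},$$

which proves (13). It follows that $m(s)\ge s^{1-\alpha}/C-s\ge s^{1-\alpha}/(2C)$ for small $s$. This is (b) with $\theta=1-\alpha$.

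(*(b) implies (c)*) Take a run with bounded weights, and let $v=\lim E_t$. Eventually $\|d^t\|\le1$. Then (11) and the Lipschitz hypothesis give $\operatorname{dist}(0,\partial\Psi(z^t))\le K\sqrt{D_t}$.

By (b), Lemma 9 applies with $\Lambda_t=R_t$ and with $\varphi$ a multiple of $s^{1-\theta}$. Hence $\sum_t\|d^t\|/R_t<\infty$. The run is bounded by (12), and Proposition 2 gives (c).

(*(c) implies (d)*) This is immediate.

(*(d) implies (a)*) Suppose (a) fails for some $\ell$, and let $L$ be the corresponding Lipschitz constant. We construct a run that tends to infinity.

For some fixed positive constant in (a), the norms of the violating points form an unbounded semialgebraic subset of $\mathbb R$, which contains a half-line. By (F2), for large $r$ we can select semialgebraic arcs of violating pairs, with

$$\|z(r)\|=r,\qquad\Psi(z(r))\le\ell,\qquad0\ne\zeta(r)\in\partial\Psi(z(r)).$$

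Put $N(r)=\|\zeta(r)\|$. The Puiseux expansions at infinity show that $N$ is asymptotic to a positive multiple of a power of $r$. They also give unit vectors $\omega$ and $u$ with

$$z(r)/r\to\omega,\qquad z'(r)\to\omega,\qquad\zeta(r)/N(r)\to u,\qquad c:=-\langle u,\omega\rangle\in(0,1].$$

By (F3),

$$\tfrac{d}{dr}\Psi(z(r))=-(c+o(1))N(r).\tag{14}$$

Since $\Psi$ is bounded below, $N$ is integrable at infinity. Being asymptotic to a power, it tends to zero.

Choose $\kappa\in(0,1)$ with $\kappa^2>\sqrt{1-c^2}$. Then choose $\eta$ so large that

$$\eta-L>\kappa\eta,\qquad\eta\sqrt{1-c^2}+L<\kappa^2\eta.\tag{15}$$

Use the constant weight $\eta$ in both blocks, and take $\kappa_1=\kappa_2=\beta=\kappa$. Starting from a large $r_0$, define

$$\tau_t=\frac{N(r_{t-1})}{c\eta},\qquad r_t=r_{t-1}+\tau_t,\qquad z^t=z(r_t).$$

As $N$ is continuous and positive, $r_t\to\infty$. Hence $\tau_t\to0$, and $N(r)/N(r_{t-1})\to1$ uniformly for $r\in[r_{t-1},r_t]$. Consequently

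$$\tau_t/\tau_{t-1}\to1,\qquad d^t=\tau_t(\omega+o(1)),\qquad\zeta(r_t)=c\eta\tau_t(u+o(1)).$$

Let $(\xi_x^t,\xi_y^t)=\zeta(r_t)-\nabla H(z^t)$, and define $e^t$ by (2) with $w_x^t=(x^t,y^{t-1})$ and $w_y^t=z^t$. For large $t$,

$$e^t=\eta\tau_t(cu+\omega+o(1))+q^t,\qquad\|q^t\|\le L\|d^t\|.$$

We have $\|cu+\omega\|^2=\langle cu+\omega,\omega\rangle=1-c^2$. So (15) gives, for large $t$,

$$\|e^t\|\le\big(\eta\sqrt{1-c^2}+L+o(1)\big)\tau_t\le\kappa^2\eta\|d^{t-1}\|,$$

which is Criterion 1. Next,

$$\langle e^t,d^t\rangle\ge\big(\eta(1-c^2)-L-o(1)\big)\tau_t^2,$$

while integrating (14) gives $\Psi(z^t)-\Psi(z^{t-1})=-(c^2\eta+o(1))\tau_t^2$. Subtracting and using (15),

$$\Psi(z^t)-\Psi(z^{t-1})-\langle e^t,d^t\rangle\le-(\eta-L-o(1))\tau_t^2\le-\kappa\eta\|d^t\|^2$$

for large $t$. This is (5). Finally $\|z^t\|=r_t\to\infty$, so (6) is vacuous. Discarding finitely many terms leaves a run that contradicts (d). $\blacksquare$

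### Proof for Theorem 5

If $\Psi$ is coercive, runs are bounded because $\Psi(z^t)\le E_1$, and (i) and (ii) follow from Proposition 2. For these two parts we may therefore assume that $\Psi$ is uniformly KŁ.

(*Normalization*) Apply Definition 4 at level $\ell$ to each $z^t$ with $t\ge3$. We obtain $T_t=\operatorname{diag}(A_t,B_t)$ and $\tilde z^t=T_t^{-1}z^t$ with

$$\|\tilde z^t\|\le M,\qquad\Psi(\tilde z^t)=\Psi(z^t).$$

No relation between $T_t$ and $T_{t+1}$ will be needed.

Put $\Lambda_t=R_t$ if both blocks have bounded weights. Otherwise (S3) is in force, and we put $\Lambda_t=X_tY_t\ge R_t$. In the second case $\sqrt{\eta_1^t}\le KY_t$ and $\sqrt{\eta_2^t}\le KX_t$. So in both cases

$$\|A_t\|\sqrt{\eta_1^t}+\|B_t\|\sqrt{\eta_2^t}+\|T_t^{-1}\|\le K\Lambda_t.\tag{16}$$

(*Subgradient bound at the normalized point*) We claim that

$$\min\{1,\operatorname{dist}(0,\partial\Psi(\tilde z^t))\}\le K\Lambda_t\sqrt{D_t}.\tag{17}$$

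By (S1) and the chain rule for invertible linear maps,

$$A_t^\top\xi_x^t\in\partial f(\tilde x^t),\qquad B_t^\top\xi_y^t\in\partial g(\tilde y^t),\qquad\nabla H(T_t^{-1}w)=T_t^\top\nabla H(w)\ \text{ for all }w.$$

Hence $\zeta=(A_t^\top\xi_x^t,B_t^\top\xi_y^t)+\nabla H(\tilde z^t)$ belongs to $\partial\Psi(\tilde z^t)$. Its first block is

$$\zeta_x=A_t^\top\big(\xi_x^t+\nabla_xH(w_x^t)\big)+\big[\nabla_xH(\tilde z^t)-\nabla_xH(T_t^{-1}w_x^t)\big],$$

and its second block has the same form. By (11) and (16), the first term has norm at most $K\Lambda_t\sqrt{D_t}$. Also,

$$\|\tilde z^t-T_t^{-1}w_x^t\|\le\|T_t^{-1}\|\,\|d^t\|\le K\Lambda_t\sqrt{D_t}.$$

If $\|T_t^{-1}\|\|d^t\|>1$, the last inequality already gives (17). Otherwise both arguments in the bracket lie in the ball of radius $M+1$, on which $\nabla H$ is Lipschitz. Then $\|\zeta_x\|\le K\Lambda_t\sqrt{D_t}$, and likewise for $\zeta_y$. This proves (17).

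(*Finite relative length*) Take $\varphi$ from the uniform KŁ property at the level $v=\lim E_t$ and radius $M$. Replacing $\varphi(s)$ by $\varphi(s)+s$, we may assume $\varphi'\ge1$. Apply (9) at $\tilde z^t$ and use (17). For all large $t$ with $\Psi(z^t)>v$, we get

$$K\varphi'(\Psi(z^t)-v)\,\Lambda_t\sqrt{D_t}\ge1.$$

Lemma 9 yields

$$S:=\sum_{t\ge3}\frac{\sqrt{D_t}}{\Lambda_t}<\infty.\tag{18}$$

(*Boundedness and convergence*) If both blocks have bounded weights, then $\sum_{t\ge3}\|d^t\|/R_t\le KS$, and the run is bounded by (12).

If the first block has quadratic weights, (11) gives $Y_t\|d_x^t\|\le K\sqrt{D_t}$. Hence $\sum_{t\ge3}\|d_x^t\|/X_t\le KS$, and $X_t$ is bounded by (12). It follows that

$$\sum_{t\ge3}\frac{\|d_y^t\|}{Y_t}\le KS\sup_tX_t<\infty,$$

so $Y_t$ is bounded too. If the second block has quadratic weights, exchange the roles of the blocks. Proposition 2 now gives (i) and (ii).

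(*Uniform length bound*) Let $\Psi$ be semialgebraic. Cover $I=[\inf\Psi,\ell]$ by finitely many of the intervals supplied by (F4) for the radius $M$, each shrunk to half-length at most $1$. Let $\mathcal V$ be the set of their centers, and let $\theta\in[1/2,1)$ be at least as large as each of their exponents. By (F4) and (17),

$$\operatorname{dist}(\Psi(z^t),\mathcal V)^\theta\le K\min\{1,\operatorname{dist}(0,\partial\Psi(\tilde z^t))\}\le K\Lambda_t\sqrt{D_t}.$$

For $s\in[E_t,E_{t-2}]$, inequality (10) gives $|s-\Psi(z^t)|\le KD_t$. Since $D_t\le\ell-\inf\Psi$ and $\theta\ge1/2$, we have $D_t^\theta\le K\sqrt{D_t}$. Therefore $\operatorname{dist}(s,\mathcal V)^\theta\le K\Lambda_t\sqrt{D_t}$ on this interval, whose length is $D_t$. It follows that

$$\frac{\sqrt{D_t}}{\Lambda_t}\le K\int_{E_t}^{E_{t-2}}\operatorname{dist}(s,\mathcal V)^{-\theta}\,ds.$$

Almost every point of $I$ lies in at most two of these intervals, and the integrand is integrable on $I$. Thus $S\le K$.

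With bounded weights, this gives $\sum_{t\ge3}\|d^t\|/R_t\le K$. Then $\sup_{t\ge1}R_t\le KR_1$ by (12), and so $\sum_{t\ge3}\|d^t\|\le KR_1$. With quadratic weights in both blocks, the same argument applies separately to $(X_t,d_x^t)$ and $(Y_t,d_y^t)$. Adding $\|d^2\|\le K$ proves (iii). $\blacksquare$

### Proof for Proposition 6

After decreasing $p$, we may assume that it is rational. For $x=(u,w)\in\mathbb R^2$, introduce the linear coordinates $a=u+w$ and $b=u+pw$. Let $H=0$, $g(y)=y^2$, and

$$f(x)=\begin{cases}b/a^p,&a>0,\ b\ge0,\\0,&x=0,\\+\infty,&\text{otherwise.}\end{cases}$$

This function is nonnegative and semialgebraic. For $\ell\ge0$, its sublevel set is $\{a\ge0,\ 0\le b\le\ell a^p\}$, which is closed. So $f$ is lower semicontinuous.

(*Symmetry*) For $\lambda>0$, the linear map $A_\lambda:(a,b)\mapsto(\lambda a,\lambda^pb)$ preserves $f$. Given $x$ in the sublevel set, take $\lambda=\max\{1,a\}$. The coordinates of $A_\lambda^{-1}x$ then lie in $[0,1]\times[0,\ell]$. Moreover $\|A_\lambda\|=O((1+\|x\|)^p)$ and $\|A_\lambda^{-1}\|=O(1)$. With $B$ the identity, the weakened form of Definition 4 holds.

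(*Escape*) Use exact proximal updates with weight $1$, starting from $x^0=(u_0,0)$ and $y^0=0$ with $u_0$ large. On the positive $u$-axis,

$$f(u,0)=u^{1-p},\qquad\nabla f(u,0)=\big((1-p)u^{-p},\,0\big).$$

Suppose $x^{t-1}=(u_{t-1},0)$ with $u_{t-1}\ge u_0$. The sub-problem has a minimizer. Because $f\ge0$, every minimizer lies within distance $\sqrt{2f(x^{t-1})}<1$ of $x^{t-1}$.

On the unit disc about $x^{t-1}$, the function $f$ is smooth. It is homogeneous of degree $1-p$, so its Hessian there is $O(u_{t-1}^{-1-p})$. The sub-problem is therefore strictly convex on this disc, and its minimizer is its only stationary point in the disc. That point is $(u_t,0)$, where

$$u_t=u_{t-1}+(p-1)u_t^{-p}.$$

The sequence $u_t$ increases, and this equation excludes a finite limit. Hence $\|z^t\|\to\infty$. $\blacksquare$

## Detailed Proofs for the Tasks

### Proof for Corollary 7

Let $\|UV^\top\|\le\rho$ on the given sublevel set. For a symmetric positive definite matrix $Q$, the maps $A\tilde U=\tilde UQ$ and $B\tilde V=\tilde VQ^{-1}$ preserve $H$. Write $\|\cdot\|_2$ for the spectral norm. It suffices to find $Q$, diagonal in case (b), such that $\tilde U=UQ^{-1}$ and $\tilde V=VQ$ are uniformly bounded and

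$$\|Q\|_2\le1+\|U\|,\qquad\|Q^{-1}\|_2\le1+\|V\|.\tag{19}$$

(*Case (a)*) Take

$$Q=\big(U^\top U+(I+V^\top V)^{-1}\big)^{1/2}.$$

Then $(1+\|V\|^2)^{-1}I\preceq Q^2\preceq(1+\|U\|^2)I$, which gives (19). Furthermore,

$$\tilde U^\top\tilde U=Q^{-1}U^\top UQ^{-1}\preceq I,$$

$$\tilde V\tilde V^\top=VU^\top UV^\top+V(I+V^\top V)^{-1}V^\top\preceq(\rho^2+1)I.$$

(*Case (b)*) The columns satisfy $\|U_j\|\|V_j\|\le\rho$. This is clear for $k=1$. For nonnegative factors it follows from the entrywise inequalities $0\le U_jV_j^\top\le UV^\top$. Take $Q=\operatorname{diag}(\lambda_j)$ with

$$\lambda_j=\big(\|U_j\|^2+(1+\|V_j\|^2)^{-1}\big)^{1/2}.$$

Then (19) holds, $\|\tilde U_j\|\le1$ and $\|\tilde V_j\|^2\le\rho^2+1$.

In both cases (S1)–(S3) hold, and Theorem 5 applies. $\blacksquare$

### Proof for Corollary 8

Let $P=W_n\cdots W_1$ and

$$Z_i=(\nabla_{W_i}f)^\top=W_{i-1}\cdots W_1\,\nabla h(P)^\top\,W_n\cdots W_{i+1}.$$

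Then $W_iZ_i=Z_{i+1}W_{i+1}$ for $i<n$. Hence all the traces $\operatorname{tr}(Z_iW_i)$ agree, and $\langle\nabla f(x),x\rangle=n\operatorname{tr}(Z_1W_1)$. The same identities give

$$(Z_1W_1)^n=Z_1(Z_2W_2)^{n-1}W_1=\dots=Z_1\cdots Z_nP.$$

So every eigenvalue of $Z_1W_1$ has modulus at most $\|\nabla f(x)\|\,\|P\|^{1/n}$.

On a sublevel set, $P$ is bounded because $h$ is coercive. Therefore $|\langle\nabla f(x),x\rangle|\le C\|\nabla f(x)\|$ there, for some constant $C$, and

$$\langle\nabla\Psi(z),z\rangle=\langle\nabla f(x),x\rangle+2y^2\ge-C\|\nabla\Psi(z)\|.$$

Condition (a) of Theorem 3 holds with $r_0=C/c$, and the claim is statement (c) of that theorem. $\blacksquare$
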